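\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\edges}{\sum_{(i,j)\in\mathcal{E}}}

\title{DADAO Revisited: Asynchronous Acceleration\\ from a Single Energy Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the convergence theorem of DADAO, the asynchronous decentralized algorithm of Nabli and Oyallon for sums of $L$-smooth, $\mu$-strongly convex functions. We read the algorithm as a damped mechanical system with two velocities. The energy that these velocities supply between events is taken back, in expectation, by the gradient and gossip steps, so that only friction remains. One lemma expressing this balance replaces the three estimates and fifteen coefficient conditions of the original analysis. It gives the theorem for the published parameters, with a slightly smaller prefactor. It also shows that one of the six variables of DADAO is unnecessary: for another tuning of the same dynamic, the algorithm and its potential both lose a variable, and the guaranteed rate improves from $\frac1{8\sqrt2}\sqrt{\mu/L}$ to $\frac18\sqrt{\mu/L}$.
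\end{abstract}

\section{Introduction}
In decentralized optimization, $n$ machines that only talk to their neighbors cooperate to solve
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \sum_{i=1}^n f_i(x),
\end{equation}
where machine $i$ alone has access to the $L$-smooth, $\mu$-strongly convex function $f_i$. DADAO \citep{dadao} lets independent Poisson clocks trigger the local gradient steps and the pairwise communications. It uses primal gradients only, has no inner loop, and is accelerated in both computation and communication. Its convergence theorem is easy to state, but two features make its proof long.

\paragraph{Coupled coefficients.} The original analysis starts from a saddle-point problem and treats the six variables as three pairs of Nesterov iterates. Each pair has its own lemma, and each lemma leaves cross terms for the others to cancel. Their sum is a bound with fifteen terms, whose coefficients must all vanish or have the right sign. We group the terms differently. In suitable coordinates, the drift contributes two scalar products and some friction. The gradient steps cancel the first product and the gossip steps cancel the second.

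\paragraph{A sixth variable.} In the published tuning, the gossip momentum $\tilde z$ is damped by pulling it toward $z$. The proof must then control $z$, and for this it must also control $y$, although the other updates only read $y+z$. We show that the pull can be switched off. The shifted variable $\tilde z-\frac12(y+z)$ is then damped by itself, and $y$ and $z$ merge into one variable.

\paragraph{Contributions.} \textbf{(1)} We derive the main theorem of \citet{dadao}, with its parameters, hypotheses and rate, from one energy inequality (Lemma~\ref{balance}). \textbf{(2)} We give a reduced tuning of the same dynamic, with a five-term potential, for which this inequality gives a rate larger by a factor $\sqrt2$. \textbf{(3)} We keep the proof self-contained: it quotes only the textbook inequalities for smooth convex functions and the compensation formula for Poisson processes. Tab.~\ref{comparison} compares the guarantees.

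\paragraph{Structure of the paper.} Sec.~\ref{model} and Sec.~\ref{dyn} recall the network model and the dynamic, and Sec.~\ref{guarantees} states the theorem. Sec.~\ref{implementation} describes the five-variable algorithm. Appendices~\ref{graph}--\ref{proof} contain the entire proof.

\begin{table}[t]
\centering
\caption{Bounds of the form $\E\norm{x_t-x^*}^2\le C\norm{x_0-x^*}^2e^{-\eta t}$, under the same hypotheses. Size is the number of vectors stored per node, which is also the number of terms in the potential.}
\label{comparison}
\smallskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llccc}
\toprule
Analysis & Tuning & Size & Rate $\eta$ & Prefactor $C$\\
\midrule
\citet{dadao} & published & 6 & $\frac1{8\sqrt2}\sqrt{\mu/L}$ & $\frac12+\frac{23}8\frac L\mu+2\frac{L^2}{\mu^2}$\\
This work & published & 6 & $\frac1{8\sqrt2}\sqrt{\mu/L}$ & $\frac34\frac L\mu+2\frac{L^2}{\mu^2}$\\
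This work & reduced & 5 & $\frac18\sqrt{\mu/L}$ & $\frac34\frac L\mu+2\frac{L^2}{\mu^2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notations:} A vector $x\in(\R^d)^n$ has one block $x_i$ per node, and $n\times n$ matrices act on it blockwise. We set $f(x)\triangleq\sum_if_i(x_i)$, and $x^*$ consists of $n$ copies of the solution of Eq.~\eqref{problem}. The canonical basis of $\R^n$ is $(e_i)$, and $\pi\triangleq\Id-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$. For $A\succeq0$, we write $A^+$ for the pseudo-inverse, $\ip{u}{u'}_A\triangleq\ip{u}{Au'}$ and $\norm u_A^2\triangleq\ip uu_A$.

\section{Related Work}
\paragraph{The analysis of DADAO.} The algorithm and the theorem are due to \citet{dadao}, and we know of no proof by other authors. There is also a journal version \citep{dadaojmlr}; our comparisons refer to the conference version, whose proof is the one we have examined. Our proof is still a Lyapunov argument, and it uses the same elementary inequalities as theirs. Our energy is adapted from their potential, and for the published tuning the potential we end up with is theirs. What is new is the way its decay is obtained, together with the reduced tuning and its potential.

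\paragraph{Continuized acceleration.} \citet{even} introduced Nesterov acceleration with steps at Poisson times and applied it to the randomized gossip of \citet{boyd}. Two ideas used below are found there: the descent obtained at an event pays for the jump of the momentum, and measuring the gossip momentum with the pseudo-inverse of the Laplacian brings in the effective resistance.

\paragraph{Primal-dual methods.} The variables $x,y,z$ and the shift $\nu$ come from ADOM+ \citep{kovalev}, which also uses the smoothness of $f$ to make the dual variables contract. \citet{condat} develop the latter principle for deterministic splitting methods.

\paragraph{Energy and friction.} Reading a momentum method as a damped mechanical system goes back to \citet{polyak}. Energy arguments are used by \citet{hu} for Nesterov's method, by \citet{chen} for problems with a skew-symmetric part, and by \citet{circuits} to design algorithms from circuits. Shifting a velocity by a multiple of a position to expose hidden damping is a classical device for oscillators, and the resulting cross terms are familiar from hypocoercivity \citep{villani}.

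\section{Accelerated Asynchronous Dynamic}
\subsection{Network model}\label{model}
We use the model of \citet{dadao}, with $n\ge2$ nodes and a set $\mathcal E$ of edges.

\begin{assumption}[Clocks]\label{clocks}
Node $i$ computes a gradient at the jumps of a Poisson process $N_i$ of rate $1$. Edge $(i,j)\in\mathcal E$ is activated at the jumps of a Poisson process $M_{ij}$ of rate $\lambda_{ij}>0$. These processes are independent.
\end{assumption}

\begin{assumption}[Connectivity]\label{connected}
The undirected graph defined by $\mathcal E$ is connected.
\end{assumption}

We attach an orthogonal projector to each edge, and write the Laplacian in terms of them:
\[
\Pi_{ij}\triangleq\tfrac12(e_i-e_j)(e_i-e_j)^{\mathsf T},\qquad
\Lambda\triangleq\edges2\lambda_{ij}\Pi_{ij}.
\]
The smallest positive eigenvalue of $\Lambda$ is denoted by $1/\chi_1$, and the maximal resistance is
\[
\chi_2\triangleq\tfrac12\max_{(i,j)\in\mathcal E}(e_i-e_j)^{\mathsf T}\Lambda^+(e_i-e_j).
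\]

\subsection{Dynamic and parameters}\label{dyn}
With $g\triangleq\nabla f(x)-\nu x-\tilde y$ and $w\triangleq y+z$, the DADAO dynamic is
\begin{equation}\label{dadao}
\begin{aligned}
dx&=\eta(\tilde x-x)\,dt-\gamma g\,d\mathbf N,\\
d\tilde x&=\tilde\eta(x-\tilde x)\,dt-\tilde\gamma g\,d\mathbf N,\\
d\tilde y&=-\theta(w+\nu\tilde x)\,dt+(\delta+\tilde\delta)g\,d\mathbf N,\\
dy&=\alpha(\tilde y-y)\,dt,\\
dz&=\alpha(\tilde z-z)\,dt-2\beta\textstyle\edges\Pi_{ij}w\,dM_{ij},\\
d\tilde z&=\tilde\alpha(z-\tilde z)\,dt-2\tilde\beta\textstyle\edges\Pi_{ij}w\,dM_{ij}.
\end{aligned}
\end{equation}
Here $g\,d\mathbf N$ has blocks $g_i\,dN_i$, and each jump is computed from the state just before it. We take
\[
\nu=\frac\mu2,\quad \tilde\eta=\eta,\quad \alpha=\delta=2\eta,\quad \tilde\delta=1,\quad
\beta=\frac12,\quad \gamma=\frac1{4L},\quad \tilde\gamma=\frac{2\eta}\nu,\quad \theta=\frac{4L\eta}\nu,
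\]
and fix the three remaining parameters in one of two ways:
\begin{align}
\eta&=\frac18\sqrt{\frac\mu L}, & \tilde\alpha&=0, & \tilde\beta&=\frac{\chi_1}{4\eta}+\frac14; \tag{R}\label{R}\\
\eta&=\frac1{8\sqrt2}\sqrt{\frac\mu L}, & \tilde\alpha&=\eta, & \tilde\beta&=\frac{\chi_1}{4\eta}. \tag{P}\label{P}
\end{align}
We call \eqref{R} the reduced tuning. Tuning \eqref{P} is exactly the published one \citep[Lemma~C.1]{dadao}: it has $\eta=\frac18\sqrt{\nu/L}$, hence $\tilde\gamma=1/(4\sqrt{\nu L})$, $\theta=\frac12\sqrt{L/\nu}$ and $\tilde\beta=2\chi_1\sqrt{L/\nu}$.

\subsection{Convergence guarantees}\label{guarantees}
The proof of the next theorem is given in Appendix~\ref{proof}.

\begin{theorem}\label{main}
Let each $f_i$ be $\mu$-strongly convex and $L$-smooth, let Assumptions~\ref{clocks} and~\ref{connected} hold, and suppose that $2\chi_1\chi_2\le1$. Run Eq.~\eqref{dadao} with tuning \eqref{R} or \eqref{P}, from any $x_0$ and from
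\[
\tilde x_0=x_0,\qquad y_0=\tilde y_0=\nabla f(x_0)-\tfrac\mu2x_0,\qquad z_0=\tilde z_0=-\pi y_0.
\]
Then, for every $t\ge0$,
\[
\E\norm{x_t-x^*}^2\le\Big(\frac34\frac L\mu+2\frac{L^2}{\mu^2}\Big)\norm{x_0-x^*}^2e^{-\eta t}.
\]
Up to time $t$, the algorithm computes $nt$ gradients and activates $\frac t2\operatorname{Tr}\Lambda$ edges in expectation.
\end{theorem}

Case \eqref{P} contains Theorem~3.6 of \citet{dadao}, which is stated for $x_0\in\ker\pi$ and with the larger prefactor of Tab.~\ref{comparison}.

\begin{remark}[Mechanical interpretation]
The notation of Eq.~\eqref{dadao} suggests that $\tilde y$ is the momentum of $y$. We treat it as a \emph{position}, along with $x$ and $w$. Only two velocities remain: $p=\eta\tilde x$ moves the pair $(x,\tilde y)$, and $\zeta$, which is $\tilde z$ or its shift, moves $v=\theta w$. Between events, they supply energy at the rate $\ip pg+\ip\zeta v$, while the coupling of $\tilde y$ with $v$ is a rotation and supplies none. The gradient steps take back $\ip pg$, because their step size is small compared with $1/L$. The gossip steps take back $\ip\zeta v$, because $2\chi_1\chi_2\le1$. All remaining terms carry a factor $\eta$, and they produce the decay.
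\end{remark}

\section{Implementation with five variables}\label{implementation}
Under \eqref{R}, the variables $(x,\tilde x,\tilde y,w,\tilde z)$ form a closed system, started from $w_0=(\Id-\pi)\tilde y_0$. Between its events, a node keeps $\tilde z_i$ fixed and follows the linear equations
\[
\dot x_i=\eta(\tilde x_i-x_i),\quad
\dot{\tilde x}_i=\eta(x_i-\tilde x_i),\quad
\dot{\tilde y}_i=-\theta(w_i+\nu\tilde x_i),\quad
\dot w_i=2\eta(\tilde y_i+\tilde z_i-w_i).
\]
As in the original algorithm, these are local and are integrated exactly by a matrix exponential. At a gradient event, node $i$ adds $(-\gamma g_i,-\tilde\gamma g_i,(1+2\eta)g_i)$ to $(x_i,\tilde x_i,\tilde y_i)$. When it communicates with $j$, it subtracts $\tilde\beta(w_i-w_j)$ from $\tilde z_i$ and replaces $w_i$ by $\frac12(w_i+w_j)$, while $j$ does the same with the roles exchanged. Each node still sends one vector per communication.

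\section{Conclusion}
The convergence of DADAO follows from one energy balance, in which the Poisson events cancel the work done by two velocities. This balance proves the published theorem and shows that five variables suffice. We do not claim that the constant $\frac18$ is optimal, and we have compared the two tunings only through their guarantees, not numerically.

\begin{thebibliography}{99}
\bibitem[Boyd et~al.(2006)]{boyd}
S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah. Randomized gossip algorithms. \emph{IEEE Transactions on Information Theory}, 52(6):2508--2530, 2006.

\bibitem[Boyd et~al.(2024)]{circuits}
S.~Boyd, T.~Parshakova, E.~K. Ryu, and J.~J. Suh. Optimization algorithm design via electric circuits. arXiv:2411.02573, 2024.

\bibitem[Br\'emaud(1981)]{bremaud}
P.~Br\'emaud. \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem[Chen and Wei(2023)]{chen}
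L.~Chen and J.~Wei. Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. arXiv:2303.09009, 2023.

\bibitem[Condat et~al.(2026)]{condat}
L.~Condat, A.~Sadiev, and P.~Richt\'arik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245, 2026.

\bibitem[Even et~al.(2021)]{even}
M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx, L.~Massouli\'e, and A.~Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644, 2021.

\bibitem[Hu and Lessard(2017)]{hu}
B.~Hu and L.~Lessard. Dissipativity theory for Nesterov's accelerated method. arXiv:1706.04381, 2017.

\bibitem[Kovalev et~al.(2021)]{kovalev}
D.~Kovalev, E.~Gasanov, P.~Richt\'arik, and A.~Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469, 2021.

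\bibitem[Nabli and Oyallon(2023)]{dadao}
A.~Nabli and E.~Oyallon. DADAO: Decoupled accelerated decentralized asynchronous optimization. In \emph{International Conference on Machine Learning}, PMLR 202:25604--25626, 2023. arXiv:2208.00779.

\bibitem[Nabli and Oyallon(2025)]{dadaojmlr}
A.~Nabli and E.~Oyallon. Decentralized asynchronous optimization with DADAO allows decoupling and acceleration. \emph{Journal of Machine Learning Research}, 26(207):1--48, 2025.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem[Polyak(1964)]{polyak}
B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Computational Mathematics and Mathematical Physics}, 4(5):1--17, 1964.

\bibitem[Villani(2009)]{villani}
C.~Villani. Hypocoercivity. \emph{Memoirs of the American Mathematical Society}, 202(950), 2009.
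\end{thebibliography}

\appendix

\section{Network bounds}\label{graph}
Set $P\triangleq\Lambda^+/\chi_1$. Connectivity and the definitions of $\chi_1$ and $\chi_2$ give
\begin{equation}\label{network}
\Lambda^+\Lambda=\pi,\qquad 0\preceq P\preceq\pi,\qquad
\Pi_{ij}\Lambda^+\Pi_{ij}=\tfrac12\big[(e_i-e_j)^{\mathsf T}\Lambda^+(e_i-e_j)\big]\Pi_{ij}\preceq\chi_2\Pi_{ij}.
\end{equation}
Moreover, $z$ and $\tilde z$ stay in the range of $\pi$: they start there, their jumps lie there, and their drifts are multiples of $z-\tilde z$.

\section{Mechanical Reformulation}\label{reformulation}
\paragraph{Units.} Multiplying $f,y,\tilde y,z,\tilde z$ by $k>0$ multiplies $\mu,L,\nu,g$ by $k$ and divides $\gamma,\tilde\gamma$ by $k$. The other parameters and the trajectory $x_t$ do not change. We may therefore assume $L=\frac14$, so that
\[
\gamma=1,\qquad\theta\nu=\eta,\qquad\nu\le\tfrac18,\qquad\eta\le\tfrac18,\qquad
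c\triangleq\frac{2\eta^2}\nu=\eta\tilde\gamma=2\eta\theta .
\]

\paragraph{Origin.} Let $y^*\triangleq\nabla f(x^*)-\nu x^*$ and $z^*\triangleq-\nabla f(x^*)$. The blocks of $\nabla f(x^*)$ sum to zero, so $z^*=-\pi y^*$. Also, $y^*+z^*=-\nu x^*$ is annihilated by every $\Pi_{ij}$. From now on we subtract $x^*$ from $x,\tilde x$, we subtract $y^*$ from $y,\tilde y$, and $z^*$ from $z,\tilde z$. Eq.~\eqref{dadao} keeps its form, with $w=y+z$ and
\[
g=h-\tilde y,\qquad h\triangleq\nabla F(x),\qquad
F(x)\triangleq f(x^*+x)-f(x^*)-\ip{\nabla f(x^*)}x-\tfrac\nu2\norm x^2 .
\]
The initialization becomes $\tilde x_0=x_0$, $y_0=\tilde y_0=h_0$, $z_0=\tilde z_0=-\pi h_0$.

\paragraph{Velocities.} Let $p\triangleq\eta\tilde x$ and $v\triangleq\theta w$, and define $\zeta,a,\omega$ according to the tuning:
\[
\begin{array}{lllll}
\text{under \eqref{R}:}\quad & c=\frac14,\quad & \zeta\triangleq\tilde z-\frac12w,\quad & a\triangleq\frac12w-\tilde y,\quad & \omega\triangleq\eta;\\[4pt]
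\text{under \eqref{P}:} & c=\frac18, & \zeta\triangleq\tilde z, & a\triangleq w-y, & \omega\triangleq2\eta.
\end{array}
\]
In both cases,
\begin{equation}\label{mechanical}
\begin{aligned}
dx&=(p-\eta x)\,dt-g\,d\mathbf N,\\
d\tilde y&=-(p+v)\,dt+(1+2\eta)g\,d\mathbf N,\\
dp&=\eta(\eta x-p)\,dt-cg\,d\mathbf N,\\
dv&=\big(c(\tilde y+\zeta)-\omega v\big)\,dt-\textstyle\edges\Pi_{ij}v\,dM_{ij},\\
d\zeta&=\eta(a-\zeta)\,dt-\tfrac{\chi_1}c\textstyle\edges\Pi_{ij}v\,dM_{ij}.
\end{aligned}
\end{equation}
The first three lines are read from Eq.~\eqref{dadao}. The last two follow from the equation for $\tilde z$ and from
\[
dw=2\eta(\tilde y+\tilde z-w)\,dt-\textstyle\edges\Pi_{ij}w\,dM_{ij},
\]
using $w/(2\eta)=v/c$ and, under \eqref{R}, $\tilde y+\tilde z-w=\zeta-a$. Since $(\Id-\pi)\tilde z=0$, the vector $(\Id-\pi)\zeta$ is a nonpositive multiple of $(\Id-\pi)v$. Hence
\begin{equation}\label{mean}
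\ip\zeta v\le\ip\zeta{\pi v}.
\end{equation}

\section{Proof of the main theorem (Th.~\ref{main})}\label{proof}
\paragraph{Standard facts.} For a differentiable convex function $\varphi$, being $\ell$-smooth is equivalent to each of the following inequalities holding at all pairs of points \citep[Theorem~2.1.5]{nesterov}:
\[
\tfrac1{2\ell}\norm{\nabla\varphi(u')-\nabla\varphi(u)}^2\le\varphi(u')-\varphi(u)-\ip{\nabla\varphi(u)}{u'-u}\le\tfrac\ell2\norm{u'-u}^2 .
\]
The function $F$ is $\nu$-strongly convex and $\ell$-smooth with $\ell\triangleq L-\nu\le\frac14$, and $F(0)=0$, $\nabla F(0)=0$. Thus $\ip hx-F(x)$ is at least $\frac\nu2\norm x^2$ and at least $2\norm h^2$. Averaging the two bounds,
\begin{equation}\label{convexity}
\ip hx\ge F(x)+\tfrac\nu4\norm x^2+\norm h^2 .
\end{equation}
For any positive semidefinite scalar product, we also have
\begin{equation}\label{relax}
2\ip u{u'-u}\le\norm{u'}^2-\norm u^2 .
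\end{equation}

For a $C^1$ function $\Phi$ of the state $S=(x,\tilde x,y,\tilde y,z,\tilde z)$, let $\G\Phi$ be its derivative along the drift plus its increments at all possible events, each weighted by its rate. If $\nabla\Phi$ has at most linear growth, then Dynkin's formula holds:
\begin{equation}\label{dynkin}
\E\,\Phi(S_t)=\Phi(S_0)+\int_0^t\E\,\G\Phi(S_s)\,ds .
\end{equation}
To obtain it, split $\Phi(S_t)-\Phi(S_0)$ into drift and jumps, and apply the compensation formula: $\E\int_0^tZ\,dN=\lambda\,\E\int_0^tZ\,ds$ for a Poisson process $N$ of rate $\lambda$ and a predictable $Z$ with $\E\int_0^t|Z|\,ds<\infty$ \citep[Chapter~II]{bremaud}. All terms are integrable. Indeed, the drift and the jumps are $\mathcal O(\norm S)$, so $\sup_{s\le t}\norm{S_s}\le e^{C(t+K_t)}\norm{S_0}$ for a constant $C$, where the number $K_t$ of events is a Poisson variable.

\begin{proof}[Proof of Theorem~\ref{main}]
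Consider the energy
\[
H\triangleq F(x)+\frac12\norm{\tilde y}^2+\frac{\norm p^2+\norm v^2}{2c}+c\norm\zeta_P^2,
\qquad\text{where}\quad\frac{\norm p^2}{2c}=\frac\nu4\norm{\tilde x}^2,\quad\frac{\norm v^2}{2c}=\frac{\norm w^2}{4\nu}.
\]
Its evolution is described by the next lemma, proved in Appendix~\ref{proof-balance}.

\begin{lemma}[Energy balance]\label{balance}
Along the trajectory, $\ \G H\le-\eta H+\eta\big(c\norm a^2-\frac12\norm{\tilde y}^2-2\norm w^2\big)$.
\end{lemma}

Under \eqref{R}, we have $c\norm a^2\le\frac18\norm w^2+\frac12\norm{\tilde y}^2$, so $\Phi\triangleq H$ satisfies $\G\Phi\le-\eta\Phi$.

Under \eqref{P}, we have $c\norm a^2\le\frac14\norm w^2+\frac14\norm y^2$, and Eq.~\eqref{relax} gives
\[
\G\big(\tfrac14\norm y^2\big)=\eta\ip y{\tilde y-y}\le\tfrac\eta2\big(\norm{\tilde y}^2-\norm y^2\big),
\]
so $\Phi\triangleq H+\frac14\norm y^2$ satisfies $\G\Phi\le-\eta\Phi$.

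In both cases, Eq.~\eqref{dynkin} shows that $e^{\eta t}\,\E\,\Phi(S_t)$ is nonincreasing. At time $0$, we have $w_0=(\Id-\pi)h_0$ and $\pi\zeta_0=-\pi h_0$. As $P\preceq\pi$ and $c\le\frac1{4\nu}$, the terms in $v$ and $\zeta$ add up to at most $\frac1{4\nu}\norm{h_0}^2$. With $\norm{h_0}\le\ell\norm{x_0}$ and $\ell+\nu=L$, we get
\[
\Phi(S_0)\le\Big(\frac\ell2+\frac\nu4+\frac{\ell^2}{4\nu}+\frac34\ell^2\Big)\norm{x_0}^2\le\Big(\frac{L^2}{4\nu}+\frac34L^2\Big)\norm{x_0}^2
=\frac\nu2\Big(2\frac{L^2}{\mu^2}+\frac34\frac L\mu\Big)\norm{x_0}^2,
\]
where the last equality uses $L=\frac14$ and $\nu=\frac\mu2$. Since $\Phi\ge F(x)\ge\frac\nu2\norm x^2$, the convergence bound follows. The expected numbers of events are $\sum_i\E N_i(t)=nt$ and $\edges\lambda_{ij}t=\frac t2\operatorname{Tr}\Lambda$.
\end{proof}

\subsection{Proof of Lemma~\ref{balance}}\label{proof-balance}
\begin{proof}
We read the three contributions to $\G H$ from Eq.~\eqref{mechanical}.

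\emph{Drift.} The two terms in $\ip{\tilde y}v$ cancel, and $h-\tilde y=g$. The derivative of $H$ between events is therefore
\[
\ip pg+\ip\zeta v-\eta\ip hx-\frac\omega c\norm v^2+\frac\eta c\ip p{\eta x-p}+2c\eta\ip\zeta{a-\zeta}_P .
\]

\emph{Gradient steps.} By smoothness, an event at node $i$ changes $H$ by at most
\[
\ip{-h_i+(1+2\eta)\tilde y_i-p_i}{g_i}+\frac{\ell+(1+2\eta)^2+c}2\norm{g_i}^2\le2\eta\ip{\tilde y_i}{g_i}-\ip{p_i}{g_i}.
\]
Here we used $\ip{\tilde y_i-h_i}{g_i}=-\norm{g_i}^2$ and $\ell+(1+2\eta)^2+c\le\frac54+4\eta+c\le2$, which holds because $4\eta^2=2c\nu\le\nu$. The nodes thus contribute at most $2\eta\ip{\tilde y}g-\ip pg$.

\emph{Gossip steps.} As $\Pi_{ij}$ is an orthogonal projector, an event on edge $(i,j)$ changes $H$ by
\[
-\frac1{2c}\norm{\Pi_{ij}v}^2+\frac{\chi_1}c\norm{\Pi_{ij}v}_{\Lambda^+}^2-2\ip\zeta{\Lambda^+\Pi_{ij}v}\le-2\ip\zeta{\Lambda^+\Pi_{ij}v},
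\]
by Eq.~\eqref{network} and $2\chi_1\chi_2\le1$. Weighted by their rates, the edges contribute at most $-\ip\zeta{\Lambda^+\Lambda v}=-\ip\zeta{\pi v}\le-\ip\zeta v$, by Eq.~\eqref{mean}.

\emph{Balance.} In the sum, $\ip pg$ and $\ip\zeta v$ cancel. We use $\omega\ge\eta$, then Eq.~\eqref{relax} with $P\preceq\Id$ and $\eta^2/(2c)=\nu/4$, and finally Eq.~\eqref{convexity}:
\begin{align*}
\frac{\G H}\eta
&\le-\ip hx-\frac{\norm v^2}c+2\ip{\tilde y}{h-\tilde y}+\frac1c\ip p{\eta x-p}+2c\ip\zeta{a-\zeta}_P\\
&\le-\ip hx-\frac{\norm v^2}c+\norm h^2-\norm{\tilde y}^2+\frac\nu4\norm x^2-\frac{\norm p^2}{2c}+c\norm a^2-c\norm\zeta_P^2\\
&\le-H+c\norm a^2-\frac12\norm{\tilde y}^2-\frac{\norm v^2}{2c}.
\end{align*}
The lemma follows, since $\norm v^2/(2c)=\norm w^2/(4\nu)\ge2\norm w^2$.
\end{proof}

\end{document}
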